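\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Td}{T^{\mathrm{del}}_\alpha}
\newcommand{\Te}{T^{\mathrm{est}}_\alpha}
\newcommand{\Am}{A_{\max}}
\newcommand{\wm}{w_{\max}}

\title{Tight Locality Bounds for Individual Shares\\ in $\alpha$-Fair Packing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The objective of an $\alpha$-fair packing problem can be approximated in poly-logarithmically many distributed rounds. This is a guarantee on a sum over all agents, and it leaves room for an individual agent to get almost nothing. We ask how many rounds it takes to give \emph{every} agent a constant fraction of \emph{its own} $\alpha$-fair share, and we determine the answer up to constant factors for every $\alpha>0$. In networks with $n$ flows, unit weights and unit capacities, and with no limit on message size, the answer is $\Theta(n^{1-\alpha/2})$ for $\alpha\le 1$ and $\Theta(n^{\alpha/(\alpha+1)})$ for $\alpha\ge1$. \emph{Proportional fairness is therefore the most local of all $\alpha$-fair allocations}, and it needs $\Theta(\sqrt n)$ rounds. For $\alpha<1$, it is strictly harder for an agent to learn its share than to receive it: learning takes $\Theta(n^{\min\{1,1/(2\alpha)\}})$ rounds. In poly-logarithmically many rounds, no algorithm improves on the individual guarantee of the trivial rate $1/n$ by more than a poly-logarithmic factor. The upper bounds come from a decay-of-influence inequality that holds for all weights and packing constraints and involves no condition number.
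\end{abstract}

\section{Introduction}\label{sec:intro}

The $\alpha$-fair allocations of Mo and Walrand \cite{MW} are the standard model of how flows should share the links of a network, and they are also used to divide the resources of a datacenter. For a non-negative $m\times n$ matrix $A$ and positive weights $w_j$, the $\alpha$-fair allocation $x^*$ is the solution of
\[
(P_\alpha)\qquad \max\Big\{\sum_{j} w_jf_\alpha(x_j):\ Ax\le \mathbf 1,\ x\ge0\Big\},\qquad
f_\alpha(t)=\begin{cases}\ln t,&\alpha=1,\\ t^{1-\alpha}/(1-\alpha),&\alpha\ne1.\end{cases}
\]
We call $x_j^*$ the \emph{share} of agent $j$. The case $\alpha=1$ is proportional fairness \cite{KMT}. In a \emph{routing instance}, $A$ is a 0-1 matrix and all weights are 1, so that the agents are flows and the constraints are links of unit capacity.

Mara\v{s}evi\'c, Stein, and Zussman \cite{MSZ} showed that agents who observe only their own constraints can approximate the objective of $(P_\alpha)$ in a poly-logarithmic number of rounds. The purpose of a fairness criterion, however, is to say what each agent is due, and a good objective value says little about that. In a routing instance with $\alpha=1$, the permitted error is $\varepsilon n$, while dividing one agent's rate by $n$ costs only $\ln n$. This leads to the question of this paper:
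\begin{quote}
\emph{How many rounds does it take until every agent has approximately its own share, and how does this number depend on $\alpha$?}
\end{quote}

The question can be read in two ways. Let $K>1$. An algorithm achieves \emph{$K$-delivery} if its output $x$ is feasible and $x_j\ge x_j^*/K$ for all $j$. It achieves \emph{$K$-estimation} if $x_j^*/K\le x_j\le x_j^*$ for all $j$. Estimation implies delivery. We write $\Td(n,K)$ and $\Te(n,K)$ for the numbers of rounds that these tasks require on routing instances with at most $n$ agents, when agents that share a constraint may exchange arbitrary messages in each round.

\paragraph{Our Results.}
We determine both quantities for every $\alpha$.

\begin{theorem}[Main Result]\label{thm:main}
For every fixed $\alpha>0$ and $K>1$,
\[
\Td(n,K)=\begin{cases}\Theta(n^{1-\alpha/2}),&\alpha\le1,\\ \Theta(n^{\alpha/(\alpha+1)}),&\alpha\ge1,\end{cases}
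\qquad
\Te(n,K)=\begin{cases}\Theta(n),&\alpha\le1/2,\\ \Theta(n^{1/(2\alpha)}),&1/2\le\alpha\le1,\\ \Theta(n^{\alpha/(\alpha+1)}),&\alpha\ge1.\end{cases}
\]
The upper bounds are deterministic, and the lower bounds also hold for randomized algorithms.
\end{theorem}

Both exponents have their unique minimum at $\alpha=1$. As far as we are aware, these are the first sublinear upper bounds for individual $\alpha$-fair shares in arbitrary routing instances, and the first polynomial lower bounds for a fixed $\alpha\in(0,\infty)$. The lower bounds apply in particular to the model of \cite{MSZ}, for stateless and stateful algorithms alike. Theorems \ref{thm:upper}--\ref{thm:small} and Proposition \ref{prop:degree} give more detail:
\begin{itemize}[leftmargin=12pt,itemsep=1pt]
\item We find the trade-off between rounds and $K$. For $2\le K\le cn$, where $c=c(\alpha)>0$, delivery takes $\Theta(n^{1-\alpha/2}/\sqrt K)$ rounds if $\alpha\le1$, and $(n/K)^{\alpha/(\alpha+1)}$ rounds up to a factor $O(\ln K)$ if $\alpha>1$. Hence \emph{every algorithm with poly-logarithmically many rounds has $K\ge n/\mathrm{polylog}(n)$}. The allocation $x_j=1/n$ has $K=n$ and needs no communication.
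\item For $\alpha\ge1$ and $K=1+\varepsilon$ with $\varepsilon$ small, both tasks take $\Theta(\min\{n,(n^\alpha/\varepsilon^2)^{1/(\alpha+1)}\})$ rounds.
\item If links carry boundedly many flows and routes have bounded length, the exponent no longer depends on $\alpha$: for $K=1+\varepsilon$ with $\varepsilon$ small, both tasks take $\Theta(\min\{n,\sqrt n/\varepsilon\})$ rounds. Even in such a network, adding eight flows can change a share at distance $\Omega(\sqrt n)$ by a constant factor.
\item If, in addition, the network grows at most quadratically, as a planar grid does, the number of rounds is independent of $n$.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Guarantee} & $0<\alpha\le1/2$ & $1/2\le\alpha\le1$ & $\alpha\ge1$\\ \hline
Objective value \cite{MSZ,DFO} & poly-log & poly-log & poly-log\\ \hline
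Every agent receives its share [this work] & $\Theta(n^{1-\alpha/2})$ & $\Theta(n^{1-\alpha/2})$ & $\Theta(n^{\alpha/(\alpha+1)})$\\ \hline
Every agent learns its share [this work] & $\Theta(n)$ & $\Theta(n^{1/(2\alpha)})$ & $\Theta(n^{\alpha/(\alpha+1)})$\\ \hline
\end{tabular}
\caption{Distributed rounds on routing instances, for fixed $\alpha$ and fixed accuracy.}
\end{table}

The proofs follow an electrical analogy, in which changes of dual variables (prices) are voltages and changes of rates are currents. We outline them next.

\paragraph{Decay of Influence.}
Take two instances that look the same up to distance $R$ from agent $j$. Measure their disagreement at an agent by its ``power'', the product of the change in its rate and the change in its price. We show that the power at $j$ is at most a constant times the conductance of $R$ resistors in series, where the conductance of the $r^{\text{th}}$ resistor is the total price of the constraints at distance $r$. Constraints that involve $N$ agents have total price at most $N^\beta$, where $\beta=\max\{1,\alpha\}$. The power at $j$ is thus $O((n/R)^\beta/R)$.

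Doubling a share $x$ takes power about $x^{1-\alpha}$. For $\alpha\ge1$, the shares that are cheapest to move are those of order 1. For $\alpha<1$, they are the smallest ones, of order $n^{-1/\alpha}$. For delivery, shares far below $1/n$ can simply be granted, so the relevant order is $1/n$. These three values of $x$ give the three exponents.

\paragraph{Switches.}
For the lower bounds, we build networks that transmit this much power. A path of tight links acts as a resistive line, and a link that is split in unequal proportions acts as a transformer. Combining the two gives a \emph{switch}: a flow whose rate is high or low according to the parity of the length of a long chain.

\paragraph{Addressing.}
One switch defeats estimation. It does not defeat delivery, since an algorithm can be generous to one uncertain agent. We need many agents on a common link, each of which might be due a large share, and for $\alpha<1$ there are not enough flows to give each of them a switch. Instead, $O(\ln n)$ switches spell out the address of one agent in an error-correcting code, and the links direct their combined power to that agent.

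\paragraph{Relationship to Previous Work.}
Diakonikolas, Fazel, and Orecchia \cite{DFO} improved the dependence on $\varepsilon$ in \cite{MSZ}, again for the objective value. For $\alpha=1$, Criado, Mart\'inez-Rubio, and Pokutta \cite{CMP} reach additive error $\varepsilon$ in $\widetilde O(n/\varepsilon)$ iterations. That accuracy does control every coordinate, but the number of rounds is at least linear. The dual gradient method of Beck et al.\ \cite{BNOT} converges to $x^*$ in Euclidean norm at a rate inversely proportional to the number of iterations. When all degrees are bounded, this also yields the $O(\sqrt n/\varepsilon)$ bound above, and Theorem \ref{thm:small} shows that it is optimal. Explicit lower bounds on the shares appear in \cite{MSZ} and in Allybokus et al.\ \cite{AALM}. They can be far from the true shares.

Kuhn, Moscibroda, and Wattenhofer \cite{KMW} studied the locality of packing LPs with respect to the objective, where $O(\ln n/\varepsilon)$ rounds suffice. Closest to our question are the works of Rebeschini and Tatikonda \cite{RT} and of Brown et al.\ \cite{Brown}. They bound the effect of a distant perturbation on one coordinate of an equality-constrained, strongly convex program, and the algorithm in which each agent solves the problem on its own neighborhood is from \cite{Brown}. Their decay is exponential, at a rate set by a spectral gap or a condition number. For packing constraints, the set of tight constraints varies and can be degenerate, and Theorem \ref{thm:small} rules out any uniform exponential rate, even with bounded degrees. For the local density of a graph, which is another coordinate of a convex program, Christiansen, van der Hoog, and Rotenberg \cite{CHR} obtain a $(1+\varepsilon)$-approximation at every vertex in $O(\varepsilon^{-2}\ln^2n)$ rounds. Our results show that $\alpha$-fair shares behave differently.

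Several of our tools adapt classical ideas. The decay inequality is a nonlinear counterpart of the Nash-Williams inequality for resistor networks \cite{NW}, and its proof is an energy argument of the kind used for Saint-Venant's principle \cite{Toupin}. Lifts have been used in distributed lower bounds since Angluin \cite{Angluin}. The codes are those of Gilbert \cite{Gilbert}.

\paragraph{Organization of the Paper.}
Section \ref{sec:prelim} fixes the notation and the model, and Section \ref{sec:alg} states the algorithm. Section \ref{sec:analysis} proves the upper bounds, the lower bounds, and the structural results. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Normalized Form.}
An \emph{instance} is a pair $(A,w)$ in which $A$ has no zero row or column. Following \cite{MSZ}, we scale it so that the non-zero entries of $A$ lie in $[1,\Am]$. We also scale the weights to lie in $[1,\wm]$. The $\alpha$-fair allocation is unique, and all shares lie in $(0,1]$. Throughout, $\alpha>0$ is fixed, $\beta=\max\{1,\alpha\}$, and unspecified constants depend only on $\alpha$ unless we say otherwise.

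\paragraph{KKT Conditions.}
A vector $x>0$ is the $\alpha$-fair allocation if and only if there are \emph{prices} $y\ge0$ with
\begin{align}
(Ax)_i&\le1 &&\text{for all } i,\tag{K1}\label{K1}\\
y_i\big(1-(Ax)_i\big)&=0 &&\text{for all } i,\tag{K2}\label{K2}\\
q_j:=\textstyle\sum_iA_{ij}y_i&=w_jx_j^{-\alpha} &&\text{for all } j.\tag{K3}\label{K3}
\end{align}
The prices need not be unique, and any choice will do. By (\ref{K2}) and (\ref{K3}), every agent belongs to a tight constraint.

\paragraph{Model of Distributed Computation.}
Agents and constraints have distinct names. Two agents are adjacent if they appear in a common constraint, and distances refer to this graph. Agent $j$ initially knows its weight, its column of $A$, and the parameters $\alpha$, $K$, $\Am$, $\wm$, and $n$, where $n$ is an upper bound on the number of agents. In each round, adjacent agents exchange arbitrary messages. This is the LOCAL model \cite{Linial,KMW}. It contains the model of \cite{MSZ}, where an agent only observes the slacks of its constraints. A randomized algorithm must be correct with probability at least $2/3$ on every instance.

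\begin{definition}
Two instances \emph{agree to radius $R$ at $j$} if they have the same set of agents within distance $R$ of $j$, and each of these agents has the same weight and column in both.
\end{definition}

If two instances agree to radius $R$ at each of several agents, then the outputs of these agents under an $R$-round algorithm have the same joint distribution on both. The \emph{$R$-neighborhood instance} of $j$ is obtained by deleting all agents farther than $R$ from $j$, and then all empty constraints. It agrees with the original instance to radius $R$ at $j$.

\section{Algorithm}\label{sec:alg}

Figure \ref{fig:alg} gives the algorithm for $K=1+\varepsilon\le2$. Each agent solves one convex program and keeps its own coordinate. For estimation, it scales that coordinate down. For delivery with $\alpha<1$, it also takes a small additive allowance, which is what permits a smaller radius.

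\begin{figure}[ht]
\hrule\smallskip
\textsc{LocalShare}$(\varepsilon)$, at agent $j$
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\State In $R$ rounds, collect the weights and columns of all agents within distance $R$.
\State Compute the share $\hat x_j$ of $j$ in its $R$-neighborhood instance.
\If{the task is delivery and $\alpha<1$}
\State $x_j\gets\big((1+\delta)\hat x_j+\delta\nu\big)/(1+\varepsilon)$
\Else
\State $x_j\gets\hat x_j/(1+\delta)$
\EndIf
\end{algorithmic}
\smallskip\hrule
\caption{The algorithm \textsc{LocalShare}.}\label{fig:alg}
\end{figure}

Here $\delta=\varepsilon/6$ and $\nu=1/(n\Am)$. To set the radius, define
\[
B(R)=2\Big(1+\frac1\alpha\Big)\wm\Am^{\beta-1}\,\frac{(2n)^\beta}{R^{\beta+1}},\qquad
\varphi(t)=t\big(1-(1+t)^{-\alpha}\big).
\]
The function $\varphi$ is strictly increasing on $t>0$, and $\varphi(t)=\Theta(\min\{t,t^2\})$. We let $R$ be the least positive integer that satisfies the relevant one of the following conditions:
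\begin{align}
B(R)&\le(1+\delta)^{\alpha-1}\varphi(\delta) &&(\alpha\ge1,\text{ either task}),\label{R1}\\
B(R)&\le(n\wm\Am)^{1-1/\alpha}\varphi(\delta) &&(\alpha<1,\text{ estimation}),\label{R2}\\
B(R)&\le\nu^{1-\alpha}\varphi(\delta) &&(\alpha<1,\text{ delivery}).\label{R3}
\end{align}

\noindent\textbf{Remark:} For $K>2$ we use a variant that has the optimal dependence on $K$ but is not computationally efficient. Set $\delta=(K-1)/2$ and choose $R$ as above. Agent $j$ forms the set $X_j$ of its shares in all instances that obey the bounds $n,\Am,\wm$ and agree with the input to radius $R$ at $j$. It outputs $(\sup X_j)/K$ in line 4 and $\inf X_j$ in line 6.

\section{Locality Analysis}\label{sec:analysis}

We state the detailed results first. We then prove two general lemmas, on which the upper bounds rest, and treat the three theorems in turn.

\paragraph{Main Results.}
Since $n$ rounds always suffice, and both tasks become easier as $K$ grows, Theorem \ref{thm:main} follows from the first two theorems below.

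\begin{theorem}[Upper bounds]\label{thm:upper}
Let $K>1$ and $\mu=\min\{K-1,(K-1)^2\}$. There is a $C$, depending only on $\alpha$ and polynomially on $\wm\Am$, such that on all instances with at most $n$ agents the algorithms of Section \ref{sec:alg} achieve:
\begin{enumerate}[itemsep=0pt]
\item for $\alpha\ge1$, $K$-estimation within $\big\lceil C\big(n^\alpha/(K^{\alpha-1}\mu)\big)^{1/(\alpha+1)}\big\rceil$ rounds;
\item for $\alpha<1$, $K$-estimation within $\lceil Cn^{1/(2\alpha)}/\sqrt\mu\,\rceil$ rounds;
\item for $\alpha<1$, $K$-delivery within $\lceil Cn^{1-\alpha/2}/\sqrt\mu\,\rceil$ rounds.
\end{enumerate}
\end{theorem}

The next two theorems hold for randomized algorithms. They use only routing instances with at most $n$ agents and $n^2$ links.

\begin{theorem}[Lower bounds for $K\ge2$]\label{thm:lower}
There is a $c>0$ such that the following hold for all $n$ and all $K\ge2$.
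\begin{enumerate}[itemsep=0pt]
\item If $\alpha\le1$, then $\Te(n,K)\ge\big\lfloor c\min\{n,\,n^{1/(2\alpha)}/\sqrt K\}\big\rfloor$.
\item If $\alpha\ge1$, then $\Te(n,K)\ge\big\lfloor c\,(n/K)^{\alpha/(\alpha+1)}\big\rfloor$.
\item If $\alpha\le1$ and $K\le cn$, then $\Td(n,K)\ge\big\lfloor c\,n^{1-\alpha/2}/\sqrt K\big\rfloor$.
\item If $\alpha\ge1$, then $\Td(n,K)\ge\big\lfloor c\,\big(n/(K\ln^{1-1/\alpha}K)\big)^{\alpha/(\alpha+1)}\big\rfloor$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds for $K$ close to 1]\label{thm:small}
There is a $c>0$ such that for $0<\varepsilon\le c$:
\begin{enumerate}[itemsep=0pt]
\item $(1+\varepsilon)$-delivery needs $\lfloor c\min\{n,\sqrt n/\varepsilon\}\rfloor$ rounds, even if every link carries four agents and every agent uses at most twelve links;
\item if $\alpha\ge1$, then $\Td(n,1+\varepsilon)\ge\lfloor c\min\{n,(n^\alpha/\varepsilon^2)^{1/(\alpha+1)}\}\rfloor$.
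\end{enumerate}
Each bound is witnessed by two instances, one of which is obtained from the other by deleting eight agents and their links.
\end{theorem}

\paragraph{Decay of Influence.}
Fix an agent $j$. Let $V_r$ be the set of agents at distance $r$ from $j$, and let $I_r$ be the set of constraints whose closest agent to $j$ is in $V_r$. All agents of a constraint in $I_r$ belong to $V_r\cup V_{r+1}$. If two instances agree to radius $R$ at $j$, then they have the same sets $V_0,\dots,V_R$ and the same constraints $I_0,\dots,I_{R-1}$.

\begin{lemma}\label{lem:decay}
Let two instances agree to radius $R\ge1$ at $j$, with shares and prices $(x,y)$ and $(x',y')$. Put $Z_r=\sum_{i\in I_r}(y_i+y_i')$ and $D_k=(x_k-x_k')(q_k'-q_k)$. Then, with $1/0=\infty$,
\[
D_j\le\Big(1+\frac1\alpha\Big)\Big(\sum_{r=0}^{R-1}\frac1{Z_r}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
By (\ref{K3}), $D_k\ge0$ for every $k$ within distance $R$ of $j$. Let $F_r$ be the sum of $D_k$ over $V_0\cup\dots\cup V_r$. We may assume that $F_0=D_j>0$. Fix $r<R$. For $i\in I_0\cup\dots\cup I_r$, conditions (\ref{K1}) and (\ref{K2}) give
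\[
(y_i-y_i')\big((Ax)_i-(Ax')_i\big)=y_i\big(1-(Ax')_i\big)+y_i'\big(1-(Ax)_i\big)\ge0 .
\]
We sum over these $i$. They include all constraints of the agents in $V_0\cup\dots\cup V_r$, and an agent in $V_{r+1}$ meets only those in $I_r$. With $p_k=\sum_{i\in I_r}A_{ik}y_i\le q_k$, and $p_k'$ defined likewise, we get
\begin{equation}\label{eq:flux}
F_r\le\sum_{k\in V_{r+1}}(p_k-p_k')(x_k-x_k').
\end{equation}
Consider $k\in V_{r+1}$ with $x_k\ge x_k'$. Its term in (\ref{eq:flux}) is at most $a_k=p_k(x_k-x_k')$. Let $b_k=p_kx_k$. The convexity of $t^{-\alpha}$ gives $q_k'-q_k\ge\alpha q_k(x_k-x_k')/x_k$, so $D_k\ge\alpha p_k(x_k-x_k')^2/x_k$. Therefore
\[
0\le a_k\le b_k\qquad\text{and}\qquad \alpha a_k^2\le b_kD_k .
\]
If $x_k<x_k'$, define $a_k$ and $b_k$ with the two instances exchanged, and the same bounds hold. By (\ref{K1}), $\sum_kb_k\le\sum_k(p_kx_k+p_k'x_k')\le Z_r$. Now (\ref{eq:flux}) and the Cauchy--Schwarz inequality yield
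\[
F_r\le Z_r\qquad\text{and}\qquad\alpha F_r^2\le Z_r(F_{r+1}-F_r).
\]
In particular, $Z_r>0$ and $F_{r+1}\ge F_r(1+\alpha F_r/Z_r)$. It follows that
\[
\frac1{F_r}-\frac1{F_{r+1}}\ge\frac{\alpha}{Z_r+\alpha F_r}\ge\frac{\alpha}{1+\alpha}\cdot\frac1{Z_r}.
\]
Summing over $r=0,\dots,R-1$ proves the lemma.
\end{proof}

\paragraph{Total Price.}
The next lemma bounds the total price of a set of constraints by the number of agents in them. The bound does not depend on the number of constraints or on the rest of the instance.

\begin{lemma}\label{lem:price}
If the constraints in a set $I$ involve $N$ agents in total, then $\sum_{i\in I}y_i\le\wm\Am^{\beta-1}N^\beta$.
\end{lemma}

\begin{proof}
Let $Y=\sum_{i\in I}y_i$ and $p_k=\sum_{i\in I}A_{ik}y_i\le\min\{q_k,\Am Y\}$. By (\ref{K2}), $Y=\sum_kp_kx_k$, where the sum has $N$ terms. If $\alpha\le1$, then $p_kx_k\le q_kx_k=w_kx_k^{1-\alpha}\le\wm$. If $\alpha>1$, then
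\[
p_kx_k=p_k(w_k/q_k)^{1/\alpha}\le\wm^{1/\alpha}p_k^{1-1/\alpha}\le\wm^{1/\alpha}(\Am Y)^{1-1/\alpha},
\]
and hence $Y^{1/\alpha}\le N\wm^{1/\alpha}\Am^{1-1/\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We first turn the two lemmas into a comparison of shares. The guarantees of the algorithms then follow directly.

\begin{lemma}\label{lem:close}
Let two instances that obey the bounds $n,\Am,\wm$ agree to radius $R$ at $j$, and let $x_j,x_j'$ be the shares of $j$ in them, in either order. Under (\ref{R1}) or (\ref{R2}), $x_j'\le(1+\delta)x_j$. Under (\ref{R3}), $x_j'\le(1+\delta)x_j+\delta\nu$.
\end{lemma}

\begin{proof}
Let $N_r=|V_r|+|V_{r+1}|$. Then $\sum_{r<R}N_r\le2n$, so $\sum_{r<R}N_r^{-\beta}\ge R\,(2n/R)^{-\beta}$ by convexity. Lemma \ref{lem:price} gives $Z_r\le2\wm\Am^{\beta-1}N_r^\beta$, and Lemma \ref{lem:decay} then gives $D_j\le B(R)$.

Suppose that the claim fails. Then $x_j'=(1+t)x_j$ with $t>\delta$, and
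\[
B(R)\ge D_j=w_jx_j^{1-\alpha}\varphi(t)\ge x_j^{1-\alpha}\varphi(t).
\]
\textbf{Case (\ref{R1}).} From $x_j'\le1$ we get $x_j^{1-\alpha}\ge(1+t)^{\alpha-1}$, which contradicts (\ref{R1}).

\noindent\textbf{Case (\ref{R2}).} Lemma \ref{lem:price}, applied to all constraints, gives $x_j^{-\alpha}\le q_j\le n\wm\Am$. Thus $x_j^{1-\alpha}\ge(n\wm\Am)^{1-1/\alpha}$, which contradicts (\ref{R2}).

\noindent\textbf{Case (\ref{R3}).} Here $tx_j>\delta(x_j+\nu)\ge\delta x_j^\alpha\nu^{1-\alpha}$. Thus $x_j^{1-\alpha}\varphi(t)>\nu^{1-\alpha}\varphi(\delta)$, which contradicts (\ref{R3}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In both algorithms, $\varphi(\delta)=\Theta(\mu)$ and $1+\delta=\Theta(K)$. Solving (\ref{R1})--(\ref{R3}) for $R$ gives the stated numbers of rounds. For correctness, note that $\sum_jA_{ij}\nu\le1$ for every $i$.

Let $K=1+\varepsilon\le2$. Lemma \ref{lem:close} applies to $x_j^*$ and $\hat x_j$ in both orders. The output of line 6 therefore lies between $x_j^*/(1+\delta)^2\ge x_j^*/K$ and $x_j^*$. The output of line 4 is at least $x_j^*/K$. Also $(A\hat x)_i\le1+2\delta$, so this output puts a load of at most $\big((1+\delta)(1+2\delta)+\delta\big)/(1+6\delta)\le1$ on every constraint.

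Let $K>2$. We have $x_j^*\in X_j$. Under (\ref{R1}) or (\ref{R2}), Lemma \ref{lem:close} gives $x_j^*/K\le\inf X_j\le x_j^*$. Under (\ref{R3}), it gives $x_j^*\le\sup X_j\le(1+\delta)x_j^*+\delta\nu$. So the output $(\sup X_j)/K$ is at least $x_j^*/K$, and its load on every constraint is at most $(1+2\delta)/K=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The proof has three steps. We first show that it suffices to construct weighted instances of small total weight (Lemma \ref{lem:lift}). We then show that the parity of a chain controls the share of its first agent (Lemma \ref{lem:chain}), and we build long chains of small weight (Lemma \ref{lem:switch}). Finally, we attach one chain to an agent to bound estimation, and logarithmically many chains to a group of agents to bound delivery.

Call an instance \emph{integral} if all $w_j$ and $A_{ij}$ are integers and $A_{ij}\le w_j$. Its \emph{lift} is the following routing instance. The agents are the pairs $(j,p)$ with $p\in\mathbb Z_{w_j}$. For a constraint $i$, let $M_i$ be the least common multiple of the weights of its agents. For every $t\in\mathbb Z_{M_i}$ there is a link $(i,t)$, which carries the agents $(j,(t+s)\bmod w_j)$ for all $j$ and all $0\le s<A_{ij}$. The lift has $\sum_jw_j$ agents.

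\begin{lemma}\label{lem:lift}
The share of $(j,p)$ in the lift equals the share of $j$. If two integral instances agree to radius $R+1$ at $j$, then their lifts agree to radius $R$ at every $(j,p)$.
\end{lemma}

\begin{proof}
Give $(j,p)$ the rate $x_j^*$, and give $(i,t)$ the price $y_i/M_i$. The load of $(i,t)$ is $(Ax^*)_i$, so (\ref{K1}) and (\ref{K2}) hold. Agent $(j,p)$ uses $A_{ij}M_i/w_j$ of the links $(i,\cdot)$. Its price is thus $\sum_iA_{ij}y_i/w_j=(x_j^*)^{-\alpha}$, which is (\ref{K3}).

For the second claim, a path of length at most $R$ from $(j,p)$ visits only copies of agents $k$ within distance $R$ of $j$. The column of a copy of $k$ is determined by the weights and columns of $k$ and its neighbors. So the path exists in both lifts, and its agents have the same columns in both.
\end{proof}

\begin{definition}
A \emph{chain} has agents $k=1,\dots,\ell$ with integer weights $w_k$, integer \emph{scales} $s_k$ satisfying $1\le s_k\le w_k/4$, and \emph{swings} $\theta_k\in(0,1/2]$ satisfying $\theta_{k+1}/\theta_k\in\{1/3,1,3\}$. In terms of the normalized rates $\xi_k=4s_kx_k$, its constraints are
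\[
\lambda_k\xi_k+(1-\lambda_k)\xi_{k+1}\le1,\qquad\lambda_k=\frac{\theta_{k+1}}{\theta_k+\theta_{k+1}}\in\Big\{\frac14,\frac12,\frac34\Big\}\qquad(1\le k<\ell).
\]
Agent 1 is the \emph{port}. When a chain is part of an instance, only its port may appear in other constraints. The \emph{external price} is $\pi=\frac1{4s_1}\sum_iA_{i1}y_i$, where the sum is over those other constraints.
\end{definition}

A chain is integral. Let $H=\max\{1,\alpha2^{\alpha+1}\}$, which is a Lipschitz constant for $t^{-\alpha}$ on $[1/2,\infty)$, and let $\theta_0=1/(120H)$. For a chain, define
\[
e_k=w_k(4s_k)^{\alpha-1},\qquad P_k=e_k\theta_k,\qquad S_k=P_k-P_{k-1}+\dots\pm P_1,\qquad\Delta=H\sum_{k=1}^\ell P_k\theta_k .
\]
The number $e_k$ is the amount $q_kx_k$ that agent $k$ spends when $\xi_k=1$.

\begin{lemma}\label{lem:chain}
In the $\alpha$-fair allocation of any instance that contains the chain:
\begin{enumerate}[itemsep=0pt]
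\item if $\ell$ is odd and $S_k\ge\Delta+\theta_1\pi$ for all odd $k$, then $\xi_1\ge1+\theta_1$;
\item if $\ell$ is even and $S_k\ge\Delta$ for all even $k$, then $\xi_1\le1-\theta_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_k$ be the price of the $k^{\text{th}}$ constraint of the chain. Put $z_k=\lambda_k\theta_ky_k$ for $1\le k<\ell$, and put $z_0=\theta_1\pi$ and $z_\ell=0$. Since $\lambda_k\theta_k=(1-\lambda_k)\theta_{k+1}$, multiplying (\ref{K3}) by $\theta_k/(4s_k)$ gives
\[
P_k\xi_k^{-\alpha}=z_{k-1}+z_k\qquad(1\le k\le\ell).
\]
Let $\sigma_k=(-1)^{\ell-k}$ and $\tilde\xi_k=1+\sigma_k\theta_k$. The vector $\tilde\xi$ makes every constraint of the chain tight. Define $\tilde z_0=z_0$ and $\tilde z_k=P_k\tilde\xi_k^{-\alpha}-\tilde z_{k-1}$. Since $|\tilde\xi_k^{-\alpha}-1|\le H\theta_k$, we have $\tilde z_k\ge S_k+(-1)^kz_0-\Delta$. In both parts of the lemma, the hypothesis thus gives $\tilde z_k\ge0$ whenever $\sigma_k=1$.

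Both conclusions say that $\sigma_1(\xi_1-\tilde\xi_1)\ge0$. Suppose otherwise. We show by induction on $k\ge1$ that
\begin{equation}\label{eq:ind}
\sigma_k(\xi_k-\tilde\xi_k)<0\qquad\text{and}\qquad\sigma_k(z_k-\tilde z_k)>0 .
\end{equation}
The first inequality implies the second, because
\[
\sigma_k(z_k-\tilde z_k)=\sigma_kP_k\big(\xi_k^{-\alpha}-\tilde\xi_k^{-\alpha}\big)+\sigma_{k-1}(z_{k-1}-\tilde z_{k-1}),
\]
and the last term is zero for $k=1$ and positive by induction for $k>1$. Now assume (\ref{eq:ind}) for some $k<\ell$. If $\sigma_k=1$, then $z_k>\tilde z_k\ge0$. So constraint $k$ is tight, and $\xi_k<\tilde\xi_k$ forces $\xi_{k+1}>\tilde\xi_{k+1}$. If $\sigma_k=-1$, then $\xi_k>\tilde\xi_k$, and feasibility forces $\xi_{k+1}<\tilde\xi_{k+1}$. This completes the induction. For $k=\ell$, we obtain $0=z_\ell>\tilde z_\ell\ge0$, a contradiction.
\end{proof}

The next lemma says how much weight an agent needs in order to spend a given amount.

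\begin{lemma}\label{lem:round}
For every integer $d\ge1$ and real $e\ge(4d)^\alpha$, there are a positive multiple $s$ of $d$ and an integer $w\ge4s$ such that
\[
e\le w(4s)^{\alpha-1}\le e\,(1+e^{-1/\beta})\qquad\text{and}\qquad w=O\big(d^{\,1-\alpha/\beta}e^{1/\beta}\big).
\]
\end{lemma}

\begin{proof}
Take $s=d$ if $\alpha\le1$, and $s=d\lfloor e^{1/\alpha}/(4d)\rfloor$ if $\alpha>1$. Let $\omega=e\,(4s)^{1-\alpha}$ and $w=\lceil\omega\rceil$. In both cases $(4s)^\alpha\le e$, so $\omega\ge4s$. If $\alpha\le1$, then $e\le\omega\le4d^{1-\alpha}e$. If $\alpha>1$, then $e^{1/\alpha}/2\le4s\le e^{1/\alpha}$, so $e^{1/\alpha}\le\omega\le2^{\alpha-1}e^{1/\alpha}$. The claims follow, since $w(4s)^{\alpha-1}=e\,w/\omega$.
\end{proof}

\begin{lemma}[Switch]\label{lem:switch}
There is a constant $E_0$ with the following property. For all integers $d,L\ge1$, all $\theta\in(0,\theta_0]$, and all $E\ge E_0d^\alpha$, there are two chains, called \emph{on} and \emph{off}, such that:
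\begin{enumerate}[itemsep=0pt]
\item both have length at least $L+4$, and one is the other without its last agent and last constraint;
\item $d$ divides $s_1$, and $\lambda_1=1/2$;
\item each has total weight $O\big(d^{\,1-\alpha/\beta}E^{1/\beta}+L(1+E\theta L)^{1/\beta}\big)$;
\item in any instance, the off chain has $\xi_1\le1-\theta$, and the on chain has $\xi_1\ge1+\theta$ provided that $\pi\le E/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $E_0\ge4^\alpha$ so that $2E_0^{-1/\beta}\big(2+(1-3^{-1/\beta})^{-1}\big)\le1/4$. Let $\theta_*$ be the largest number of the form $3^t\theta$, $t\in\mathbb Z$, that is at most $\min\{\theta_0/L,\,E\theta/E_0\}$. The port has swing $\theta$. It is followed by a \emph{ramp}, whose swings run from $\theta$ to $\theta_*$, both included, in a geometric progression with ratio $3$ or $1/3$. The ramp is followed by a \emph{line} of $L+3$ or $L+4$ agents with swing $\theta_*$. The chain of odd length is on, and the other is off.

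Choose $(s_1,w_1)$ by Lemma \ref{lem:round} with parameters $d$ and $E$. For $k\ge2$, choose $(s_k,w_k)$ by the same lemma with parameters $1$ and $2E\theta/\theta_k$. All these target amounts are at least $E_0$. Parts 1 and 2 are immediate. On the line, the target is $2E\theta/\theta_*=O(1+E\theta L)$. On the ramp, the targets form a geometric progression from $2E$ to that value. This gives part 3.

For part 4, write $P_1=E\theta(1+\eta_1)$ and $P_k=2E\theta(1+\eta_k)$ for $k\ge2$. If all $\eta_k$ were zero, every $S_k$ would equal $E\theta$. By Lemma \ref{lem:round}, we have $0\le\eta_k\le E_0^{-1/\beta}$, and the sum of $\eta_k$ over the ramp is at most $E_0^{-1/\beta}(1-3^{-1/\beta})^{-1}$. On the line, the $\eta_k$ are equal and cancel in pairs. By the choice of $E_0$, it follows that $S_k\ge\frac34E\theta$ for all $k$. Moreover, $P_k\le4E\theta$ and $\sum_k\theta_k\le\theta_0+\frac32\theta_0+5\theta_0$. So $\Delta\le30H\theta_0E\theta=\frac14E\theta$, and Lemma \ref{lem:chain} applies.
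\end{proof}

By part 1 and Lemma \ref{lem:lift}, if two integral instances differ only in which of their switches are on, then their lifts agree to radius $L$ at all agents outside the switches. We use this in the next two lemmas.

\begin{lemma}\label{lem:est}
Let $L\ge1$, $\theta\le\theta_0$, $E\ge E_0$, and $K\le\theta(E/2)^{1/\alpha}$. No $L$-round algorithm achieves $K$-estimation on all routing instances with $O\big(E^{1/\beta}+L(1+E\theta L)^{1/\beta}\big)$ agents.
\end{lemma}

\begin{proof}
Take a switch with $d=1$. Add one agent of weight 1, with rate $u$, and the constraint $u+\xi_1\le1$. The instance is integral. The new constraint is the only one of the new agent, so it is tight and its price is $u^{-\alpha}$. This price equals $\pi$.

If the switch is off, then $u=1-\xi_1\ge\theta$. If it is on, then $\xi_1\le1$ and Lemma \ref{lem:switch} force $\pi>E/2$, so $u<(2/E)^{1/\alpha}\le\theta/K$. A correct estimate is therefore at least $\theta/K$ in the first lift and less than $\theta/K$ in the second. The output of the new agent has the same distribution in both, so these events cannot both have probability at least $2/3$.
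\end{proof}

\begin{lemma}\label{lem:del}
There is a constant $C_1$ with the following property. Let $L\ge1$ and $N\ge C_1K$ be integers, and put $d=\lceil8\ln N\rceil$, $E=(2N)^\alpha/d$, and $\theta=64K/N$. No $L$-round algorithm achieves $K$-delivery on all routing instances whose number of agents is
\begin{equation}\label{eq:size}
N+O\big(d^{\,2-\alpha/\beta}E^{1/\beta}+dL(1+E\theta L)^{1/\beta}\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $C_1\ge2$ so large that $\theta\le\theta_0$ and $E\ge E_0d^\alpha$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $\exp(-d/8)\le1/N$ of $\{0,1\}^d$. A greedy choice therefore gives words $a^1,\dots,a^N\in\{0,1\}^d$ at pairwise distance at least $d/4$.

\smallskip\noindent\textbf{The instances.}
Take $N$ \emph{core agents} of weight 1, with rates $u_1,\dots,u_N$. Take $2d$ switches with parameters $d,L,\theta,E$, indexed by $(t,b)\in\{1,\dots,d\}\times\{0,1\}$, and write $\xi(t,b)$ for the normalized rates of their ports. Add the $N$ \emph{core constraints}
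\[
\Lambda_g:=\sum_{k\ne g}u_k+\frac1{4d}\sum_{t=1}^d\xi(t,a^g_t)\le1\qquad(g=1,\dots,N).
\]
The coefficient of a port is $s_1/d$, so the instance is integral. In instance $\mathcal I_h$, for $h=1,\dots,N$, switch $(t,b)$ is on if and only if $b=a^h_t$. We claim that $u_h\ge\theta/8$ in the $\alpha$-fair allocation of $\mathcal I_h$.

\smallskip\noindent\textbf{Bounding the external prices.}
Let $y_1,\dots,y_N$ be the prices of the core constraints, let $Y$ be their sum, and let $y_g$ be the largest. Then $y_g>0$, so $\Lambda_g=1$. Since $\lambda_1=1/2$, every port has $\xi(t,b)\le2$, and the ports contribute at most $1/2$ to $\Lambda_g$. Hence $u_k\ge1/(2N)$ for some $k\ne g$. By (\ref{K3}), $Y-y_k=u_k^{-\alpha}\le(2N)^\alpha$. Also $y_k\le y_g\le Y-y_k$, so $Y\le2(2N)^\alpha$. Every switch therefore has $\pi\le Y/(4d)\le E/2$.

\smallskip\noindent\textbf{Bounding the share of $h$.}
Agent $h$ belongs to a tight constraint, so $\Lambda_g=1\ge\Lambda_h$ for some $g\ne h$. At each of the at least $d/4$ positions $t$ with $a^g_t\ne a^h_t$, switch $(t,a^h_t)$ is on and switch $(t,a^g_t)$ is off. By Lemma \ref{lem:switch},
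\[
0\le\Lambda_g-\Lambda_h=u_h-u_g+\frac1{4d}\sum_{t:\,a^g_t\ne a^h_t}\big(\xi(t,a^g_t)-\xi(t,a^h_t)\big)\le u_h-\frac1{4d}\cdot\frac d4\cdot2\theta .
\]
This proves the claim.

\smallskip\noindent\textbf{The contradiction.}
Suppose that an $L$-round algorithm achieves $K$-delivery on the lifts. Call a core agent \emph{high} if it outputs at least $\theta/(8K)=8/N$. By the claim, agent $h$ is high with probability at least $2/3$ on the lift of $\mathcal I_h$, and therefore also on the lift of $\mathcal I_1$. So the expected number of high agents on the latter is at least $2N/3$. On the other hand, two links together carry all core agents, so a feasible output has at most $N/4$ high agents. The expectation is thus at most $N/4+N/3<2N/3$, a contradiction. The bound (\ref{eq:size}) follows from part 3 of Lemma \ref{lem:switch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each part, let $L$ be the claimed bound, and assume $L\ge1$. When $c$ is small, this makes $n$ large. Below, we first choose a small constant $c_1$ and then a much smaller $c$, so that the instances have at most $n$ agents.

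\noindent\textbf{Part 1.} Apply Lemma \ref{lem:est} with $E=c_1n$ and $\theta=K(2/E)^{1/\alpha}$. From $L\ge1$ we get $K\le c^2n^{1/\alpha}$, so $\theta\le\theta_0$. The number of agents is $O\big(c_1n+L+K(c_1n)^{1-1/\alpha}L^2\big)$, which is at most $n$.

\noindent\textbf{Part 2.} Apply Lemma \ref{lem:est} with $\theta=\theta_0$ and $E=\max\{E_0,2(K/\theta_0)^\alpha\}$. The number of agents is $O(KL^{1+1/\alpha})$, which is at most $n$.

\noindent\textbf{Part 3.} Apply Lemma \ref{lem:del} with $N=\lfloor c_1n\rfloor$. Since $K\le cn$, we have $N\ge C_1K$. The quantity (\ref{eq:size}) is
\[
O\big(N+d^{1-\alpha}N^\alpha+dL+KN^{\alpha-1}L^2\big)=O\big(N+L\ln n+KN^{\alpha-1}L^2\big),
\]
which is at most $n$.

\noindent\textbf{Part 4.} Apply Lemma \ref{lem:del} with $N=\lceil C_1K\rceil$. Then $d=O(\ln K)$ and $E^{1/\alpha}=2Nd^{-1/\alpha}$. So (\ref{eq:size}) is $O(d^{1-1/\alpha}KL^{1+1/\alpha})$, which is at most $n$.

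Finally, every $M_i$ is at most the product of the weights of two agents, and different constraints can be assigned different pairs of agents. (All ports in Lemma \ref{lem:del} have the same weight.) So the lifts have at most $n^2$ links.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}

We use a single chain with no external constraints. The new ingredient is a short \emph{head}, along which $S_k$ falls from order $\varepsilon$ to order $\varepsilon^2$. The rest of the chain then has to sustain only the smaller value.

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $L\ge1$ be the claimed bound, so that $n$ is large, and let $\theta=\max\{4\varepsilon,1/n\}\le\theta_0$. Let $\tau$ be the smallest number of the form $\theta/3^t$ that is at least $9H\theta^2$. Then $\tau\le\theta/3$ and $\tau=O(\theta^2)$. Let $\theta_*$ be the largest number of the form $\tau/3^t$, $t\ge0$, that is at most $\theta_0/L$.

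\smallskip\noindent\textbf{Part 1.}
The chain has five consecutive pieces, of which the second and fourth are empty if $\theta_*=\tau$:
\begin{itemize}[itemsep=0pt]
\item the head, with swings $\theta,\theta/3,\dots,\tau$;
\item a ramp with swings $\tau/3,\dots,\theta_*$;
\item a line of $2L+4$ agents with swing $\theta_*$;
\item a ramp with swings $3\theta_*,\dots,\tau$;
\item one or two agents with swing $\tau$.
\end{itemize}
All scales are 1. The port has weight 4, the other agents of the head have weight 16, and every later agent $k$ has weight $8\tau/\theta_k$. The two chains differ by one agent of weight 8 and its constraint.

We measure $P_k$, $S_k$, and $\Delta$ in units of $4^{\alpha-1}$. On the head, $S_1=4\theta_1$, and inductively $S_k=16\theta_k-4\theta_{k-1}=4\theta_k$. After the head, $P_k=8\tau$, and so $S_k=4\tau$. The swings after the head sum to at most $4\tau+(2L+4)\theta_*\le10\theta_0$. Using only $P_k\le16\tau$ after the head, we get
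\begin{equation}\label{eq:delta}
\Delta\le H\big(18\theta^2+160\,\theta_0\tau\big)\le4\tau\le S_k\qquad\text{for all }k.
\end{equation}
Lemma \ref{lem:chain} applies with $\pi=0$. In the odd chain, $\xi_1\ge1+\theta>1+\varepsilon$. In the even chain, $\xi_1\le1-\theta$. The first constraint is tight, since it is the only constraint of the port, so in that chain $\xi_2\ge1+\theta/3>1+\varepsilon$.

The first constraint reads $x_1+3x_2\le1$. Fix one of its links in the lift. It carries one copy of agent 1 and three copies of agent 2, and the two lifts agree to radius $L$ at all four. A correct output for the odd chain gives the copy of agent 1 more than $1/4$. A correct output for the even chain gives each of the other three more than $1/4$, and hence gives the copy of agent 1 less than $1/4$. No $L$-round algorithm can do both with probability at least $2/3$.

Every link carries four agents. Up to order, the weights of two consecutive agents are $(4,16)$, $(16,24)$, $(16,8)$, equal, or in ratio $1:3$. In each case $A_{ij}M_i/w_j\le6$, so an agent of the lift uses at most twelve links. The agents of the line have weight $8\tau/\theta_*=O(1+\theta^2L)$. The total weight is thus $O\big(\ln n+L(1+\theta^2L)\big)$, which is at most $n$ for small $c$.

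\smallskip\noindent\textbf{Part 2.}
Replace the scale and weight on the line by those that Lemma \ref{lem:round} gives for $d=1$ and $e=4^{\alpha-1}\cdot8\tau/\theta_*$. On the line, $P_k$ is now a constant $P\in[8\tau,16\tau]$, and $S_k$ alternates between $P-4\tau$ and $4\tau$. The line has even length, so $S_k=4\tau$ after it. Hence (\ref{eq:delta}) and the argument that follows it remain valid. The ramps have weight $O(1+\theta^2L)=O(L)$. The total weight is thus $O\big(\ln n+L(1+\theta^2L)^{1/\alpha}\big)$, which is at most $n$ for small $c$.
\end{proof}

\subsection{Structural Properties of Networks with Bounded Degrees}

When degrees are bounded, Lemma \ref{lem:decay} becomes a statement about the growth of the network. The sum that appears is the one in the Nash-Williams criterion for the recurrence of a random walk \cite{NW}.

\begin{proposition}\label{prop:degree}
Consider routing instances with at most $\Gamma$ agents per link and $\Gamma$ links per agent, and let $\delta,\varepsilon\in(0,1]$. There is a $C=C(\alpha,\Gamma)$ such that $\hat x_j$ and $x_j^*$ are within a factor $1+\delta$ of each other whenever
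\[
\sum_{r=0}^{R-1}\frac1{|V_r|}\ge\frac C{\delta^2}.
\]
Consequently, $(1+\varepsilon)$-estimation takes $O(\sqrt n/\varepsilon)$ rounds. It takes $O(\varepsilon^{-2})$ rounds if all balls of radius $r\ge1$ contain $O(r)$ agents, and $\exp(O(\varepsilon^{-2}))$ rounds if they contain $O(r^2)$ agents.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $\Gamma$ and on the growth bound. The degree bounds also hold in the $R$-neighborhood instance. A link with positive price carries an agent whose share is at least $1/\Gamma$, so all link prices are at most $\Gamma^\alpha$. Hence all shares lie in $[\Gamma^{-1-1/\alpha},1]$, and $Z_r\le2\Gamma^{\alpha+1}|V_r|$. If the two shares of $j$ differ by a factor larger than $1+\delta$, then $D_j=\Omega(\varphi(\delta))=\Omega(\delta^2)$. For large $C$, this contradicts Lemma \ref{lem:decay}.

For estimation, take $\delta=\varepsilon/6$ and output $\hat x_j/(1+\delta)$. By the Cauchy--Schwarz inequality, $t$ layers that contain $N$ agents in total contribute at least $t^2/N$ to the sum. The sum is therefore at least $R^2/n$ in general, and it is $\Omega(R)$ under linear growth. Under quadratic growth, each block $2^k\le r<2^{k+1}$ contributes $\Omega(1)$, so the sum is $\Omega(\ln R)$.
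\end{proof}

\section{Conclusion}\label{sec:concl}

We determined how far an agent must look in order to receive, or to learn, a constant fraction of its $\alpha$-fair share. This distance is polynomial in $n$ for every $\alpha$, although the objective can be approximated within a poly-logarithmic distance, and it is smallest for proportional fairness. Two gaps remain when $K$ is not fixed. For $\alpha>1$ and growing $K$, our bounds for delivery differ by a factor $(\ln K)^{(\alpha-1)/(\alpha+1)}$. For $\alpha<1$, unbounded degrees, and $K=1+\varepsilon$, we have not shown that the factor $1/\varepsilon$ in Theorem \ref{thm:upper} is necessary. The main open problem concerns the model. Our lower bounds cover stateless algorithms, but our matching algorithms use memory and long messages. We do not know whether the same exponents can be attained with short messages, or by a stateless rule that reacts only to the slacks, as in \cite{MSZ}.

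\end{document}
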